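\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\begin{frontmatter}

\title{Completing the Future: Top-$p$ Transitions for Slowly Mixing Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prediction in a Hidden Markov Model becomes cheaper when every state keeps only its top-$p$ transitions.
Marwitz, M\"oller, Bender, and Gehrke bound the resulting total variation error by $(1-p)/\gamma$ at all times, where $\gamma$ is the minimal mixing rate.
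For slowly mixing models, this bound is void.
We show that a few more transitions remove the factor $1/\gamma$.
For every model with $n$ states, every prior, and every $\varepsilon\in(0,1/2]$, the top-$p$ transitions can be completed by $O(n\varepsilon^{-2}\log^5 n\,\log^6(n/(\gamma\varepsilon)))$ reweighted transitions so that the error is at most $\min\{\varepsilon,(1-p)/\gamma\}$ at all times.
Over a finite horizon $K$, no mixing is needed, and $K$ takes the place of $1/\gamma$ inside the logarithm.
The model need not be reversible.
In contrast to the guarantees of spectral sparsifiers, the prior may be arbitrarily far from stationarity.
With high probability, the same sparse model also answers any fixed query from all starting distributions, and for this its size is optimal up to logarithmic factors.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Advancing a distribution through a Hidden Markov Model (HMM) with $n$ states takes about $n^2$ operations per time step.
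Marwitz et al.~\cite{marwitz} lower this cost by keeping only the most probable events up to a total mass of $p$.
They truncate either the transition model (HMM$_{off}$) or the current state distribution (HMM$_{on}$), and their experiments favor HMM$_{off}$.
Their main theorem bounds the total variation error of both variants by $(1-p)/\gamma$ in every time step, where $\gamma$ is the minimal mixing rate.

The weak point is the factor $1/\gamma$.
For $p=0.9$, the theorem says nothing once $\gamma\le 0.1$.
To see the cause, think of a weather model in which droughts start rarely but last long.
Truncation deletes every way into a drought, although the model may spend much of its time there.
No better analysis can repair this, since the bound is attained (Section~\ref{sec:evaluation}).

In this paper, we keep the top-$p$ transitions with their original probabilities and concentrate the remaining mass on a few of the other transitions.
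We call the result a \emph{top-$p$ completion}.
It is an ordinary HMM on the same states, so inference is still one sparse matrix-vector product per time step.

\paragraph{Contribution}
Our main result, Theorem~\ref{thm:main}, gives for every transition matrix $T$ with $\gamma>0$ and every prior $\mu$ a completion $Q$ with
\[
\sup_{k\ge0}\ \delta(\mu T^k,\mu Q^k)\le\min\Big\{\varepsilon,\frac{1-p}{\gamma}\Big\},
\]
where $\delta$ is the total variation distance.
The completion uses
\[
O\Big(\frac{n}{\varepsilon^2}\,\log^5 n\,\log^6\frac{n}{\gamma\varepsilon}\Big)
\]
transitions besides the top-$p$ ones.
So the mixing rate enters only through its logarithm, and $\varepsilon=1-p$ keeps the error at the level of a single truncation forever.
In addition, we show that
(i)~the result holds for $\gamma=0$ with the mixing time or the horizon in place of $1/\gamma$,
(ii)~any fixed query is answered within $\varepsilon$ from all starting distributions at once, with high probability, and
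(iii)~order $n/\varepsilon^2$ transitions are necessary for (ii), and order $n/\varepsilon$ for the total variation bound alone.
Like the theorem of Marwitz et al., our results concern prediction and do not cover conditioning on observations along the way.
They are asymptotic, and we do not optimize constants or logarithms.

\paragraph{Related Work}
Marwitz et al.~\cite{marwitz} adapt the contraction argument of Boyen and Koller~\cite{bk}.
Bounds that divide a one-step error by a mixing rate are classical in the perturbation theory of Markov chains~\cite{seneta,mitrophanov}.

The closest results without this factor come from the spectral sparsification of directed graphs~\cite{cohen}.
Ahmadinejad et al.~\cite{sv} introduce singular value approximation, which is preserved under powers, and construct sparsifiers of nearly linear size.
Lau et al.~\cite{lwz} reduce the size to $O(n\varepsilon^{-2}\log^5 n)$, and Anand~\cite{anand} to $O(n\varepsilon^{-2}\log n)$ for unweighted graphs.
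These results control $T^k-Q^k$ in the $L^2$ operator norm of a stationary distribution $\omega$.
For the total variation distance, this gives $O(\varepsilon)\,(\sum_x\mu(x)^2/\omega(x))^{1/2}$.
If the initial state is known and $\omega$ is uniform, this is $O(\varepsilon\sqrt n)$, so a nontrivial error is certified only at about $n^2$ transitions.
The loss is real: the uniform matrix has sparse spectral approximations, but a sparse row is far from uniform.
We are not aware of an earlier sparsifier of nearly linear size for all time steps, an arbitrary prior, and the total variation distance.

We borrow several tools.
Moving weight around short even cycles is due to Chu et al.~\cite{chu}.
Selecting edges by leverage is due to Spielman and Srivastava~\cite{ss}, and Sachdeva et al.~\cite{stz} combine the two.
Small random steps under linear constraints come from discrepancy theory~\cite{bansal,lm} and are used for sparsification in~\cite{rr,lwz}.
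Bounding the energy of the square root of a density by the loss of entropy is standard, see, e.g.,~\cite{dsc}.
The new part is the pair of derivative bounds in Section~\ref{sec:single}, in which the distance of the prior from stationarity costs only logarithmic factors.

\paragraph{Structure}
Section~\ref{sec:prelim} recalls HMMs and the known bound.
Section~\ref{sec:completion} defines completions and constructs them.
Section~\ref{sec:error} bounds their error.
Section~\ref{sec:evaluation} compares the bounds with what is possible on four explicit models.

\section{Hidden Markov Models and Top-$p$ Truncation}\label{sec:prelim}
We write distributions as row vectors and functions on states as column vectors.

\begin{definition}[Hidden Markov Model]
An \emph{HMM} has a set $S$ of $n\ge2$ states, a prior $\mu$ on $S$, a transition matrix $T$, and a distribution over observations for each state.
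The entry $T(x,y)$ is the probability of moving from $x$ to $y$, so the state distribution in time step $k$ is $\mu T^k$.
\end{definition}

\begin{definition}[Total Variation and Minimal Mixing Rate]
For distributions $\rho,\rho'$, let $\delta(\rho,\rho')=\frac12\sum_x\abs{\rho(x)-\rho'(x)}=\max_{A\subseteq S}\abs{\rho(A)-\rho'(A)}$.
The \emph{minimal mixing rate} of $T$ is $\gamma=\min_{x,x'}\sum_y\min\{T(x,y),T(x',y)\}$.
\end{definition}

We use the classical contraction $\delta(\rho T,\rho'T)\le(1-\gamma)\delta(\rho,\rho')$.
No stochastic matrix increases $\delta$.
We leave the observation model unchanged, so our bounds for states carry over to the predicted observation in each time step.

\begin{definition}[Top-$p$ Truncation~\cite{marwitz}]
The \emph{top-$p$ set} of a distribution is obtained by collecting events in order of decreasing probability until their mass is at least $p$.
Truncation conditions the distribution on this set.
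HMM$_{off}$ truncates every distribution that defines the HMM, in particular $\mu$ and each row of $T$.
HMM$_{on}$ truncates $\mu$ and then the state distribution after each multiplication by $T$.
\end{definition}

\begin{theorem}[Marwitz et al.~\cite{marwitz}]\label{thm:old}
If $\gamma>0$, the state distributions of HMM$_{off}$ and HMM$_{on}$ in any time step $k$ are within total variation distance $(1-p)/\gamma$ of $\mu T^k$.
\end{theorem}

We need the argument behind Theorem~\ref{thm:old} in the following form.

\begin{lemma}[Perturbing the Rows]\label{lem:rows}
Let $T,Q$ be stochastic matrices with $\delta(T(x,\cdot),Q(x,\cdot))\le\theta$ for all $x$.
Then $\delta(\rho T^k,\rho Q^k)\le\theta\min\{k,1/\gamma\}$ for all $\rho$ and $k$, where $\gamma$ belongs to $T$ and $1/0=\infty$.
\end{lemma}
\begin{proof}
Compare both distributions at time $k+1$ with $\rho Q^kT$.
This shows that the distances $\delta_k$ satisfy $\delta_0=0$ and $\delta_{k+1}\le(1-\gamma)\delta_k+\theta$.
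\end{proof}

\section{Completing Top-$p$ Hidden Markov Models}\label{sec:completion}
We first define completions.
We then introduce the moves from which we build them and the two quantities that tell us which moves are safe.

\begin{definition}[Top-$p$ Completion]
A pair $(x,y)$ is a \emph{head pair} if $y$ lies in the top-$p$ set of $T(x,\cdot)$, and a \emph{tail pair} otherwise.
A \emph{top-$p$ completion} of $T$ is a stochastic matrix $Q$ that equals $T$ on all head pairs and vanishes wherever $T$ does.
Its \emph{tail size} is the number of tail pairs on which it is positive.
\end{definition}

We allow $p=0$, in which case all pairs are tail pairs.
The rows of a completion are within $1-p$ of those of $T$.
By Lemma~\ref{lem:rows}, every completion inherits the bound $(1-p)/\gamma$.

Fix an integer horizon $K\ge1$, an accuracy $\varepsilon\in(0,\frac12]$, and a failure probability $\eta\in(0,\frac12]$.
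Set
\begin{gather*}
\lambda=2\lceil\log_2(2n)\rceil,\qquad L=\ln\frac{16nK}{\varepsilon\eta},\qquad N=10^{11}\,\frac{n\lambda^5L^6}{\varepsilon^2},\\
\theta=\frac{\varepsilon}{8K},\qquad q=\frac{\theta}{n},\qquad \tau=\frac{\varepsilon}{200L(nK)^5}.
\end{gather*}
Note that $L\ge1$ and $q/2\ge e^{-L}$.
Let $U$ be the matrix with all entries $1/n$, and write $\bar Q=(1-\theta)Q+\theta U$ for any stochastic $Q$.
Let $\omega$ be a stationary distribution of $T$, and let $\pi$ be the stationary distribution of $\bar T$.
The rare uniform restarts ensure that
\begin{equation}\label{eq:pimin}
\pi(x)\ge\theta/n\ge e^{-L}\quad\text{for all }x.
\end{equation}
They do not appear in the final model.

We regard a pair $e=(x,y)$ as an edge between a left copy of $x$ and a right copy of $y$.
All cycles below are cycles in this bipartite graph on $2n$ vertices.

\begin{definition}[Cycle Move]
Give the edges of a cycle $C$ alternating signs $\sigma_e=\pm1$.
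The \emph{cycle move} with amplitude $c_C>0$ is the matrix $D_C$ with $D_C(x,y)=\sigma_{(x,y)}c_C/\pi(x)$ on $C$ and zeros elsewhere.
For a family $\cC$ of edge-disjoint cycles and $\xi\in\R^{\cC}$, let $D_\xi=\sum_{C\in\cC}\xi_CD_C$.
\end{definition}

The signs cancel at each vertex.
Hence $D_\xi$ has zero row sums, and $\pi D_\xi=0$.

\begin{example}
In a weather model, a cycle of length four can shift probability from \emph{hail} to \emph{snow} in the row of \emph{sunny}, and from \emph{snow} to \emph{hail} in the row of \emph{foggy}.
If today's weather follows $\pi$, the two shifts cancel in tomorrow's forecast.
\end{example}

\begin{lemma}[Short Cycles, cf.~\cite{chu}]\label{lem:cycles}
Any $M\ge8n$ pairs contain $\lceil M/(2\lambda)\rceil$ edge-disjoint cycles of length at most $\lambda$.
\end{lemma}
\begin{proof}
Take a graph with $2n$ vertices and at least $4n$ edges.
Repeatedly deleting vertices of degree at most two removes fewer than $4n$ edges, so it leaves a nonempty graph of minimum degree at least three.
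From any vertex of that graph, there are at least $3\cdot2^{\lambda/2-1}>2n$ non-backtracking walks of length $\lambda/2$.
Two of them share their endpoint, which gives a cycle of length at most $\lambda$.
Remove such cycles one at a time.
As long as fewer than $M/(2\lambda)$ have been removed, more than $M/2\ge4n$ edges remain.
\end{proof}

Call a stochastic matrix $P$ \emph{admissible} if its entries are positive and $\pi P=\pi$.
For an admissible $P$, put $W_{(x,y)}=\pi(x)P(x,y)$.

\begin{definition}[Gradient and Energy]
Fix an admissible $P$ and a horizon $k$.
A \emph{sequence} is a tuple $\varphi=(\varphi_0,\dots,\varphi_k)$ of real functions on $S$.
For $0\le j<k$, let
\[
\varphi^-_j(x,y)=\varphi_j(x),\qquad\varphi^+_j(x,y)=\varphi_{j+1}(y),\qquad\nabla\varphi=\varphi^+-\varphi^-.
\]
For arrays $a,a'$ indexed by $j<k$ and pairs $e$, let $\langle a,a'\rangle=\sum_{j<k}\sum_eW_ea_j(e)a'_j(e)$ and $\norm a^2=\langle a,a\rangle$.
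We write $\norm a_C^2$ for the part of this sum with $e\in C$.
The \emph{energy} of $\varphi$ is $\norm{\nabla\varphi}^2$.
\end{definition}

Products of sequences or arrays are pointwise.
Thus
\begin{equation}\label{eq:leibniz}
\nabla(\varphi\chi)=\varphi^-\nabla\chi+\chi^+\nabla\varphi.
\end{equation}

\begin{definition}[Leverage]
The functions $(x,y)\mapsto g(x)+g'(y)$ form a space of dimension at most $2n$.
Let $(\psi_i)_i$ be an orthonormal basis of it for the weights $W$.
The \emph{leverage} of a pair is $\ell_e=W_e\sum_i\psi_i(e)^2$, and that of a cycle is $\ell_C=\sum_{e\in C}\ell_e$.
\end{definition}

Each $(\nabla\varphi)_j$ lies in this space.
Expanding it in the basis and applying the Cauchy--Schwarz inequality gives the second of the two bounds
\begin{equation}\label{eq:leverage}
\sum_e\ell_e\le2n,\qquad\norm{\nabla\varphi}_C^2\le\ell_C\norm{\nabla\varphi}^2.
\end{equation}

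A prediction $\rho P^kf$ has a forward and a backward message.
After taking a square root of the forward one, the relevant energies are small for every $\rho$.

\begin{lemma}[Energy of the Messages]\label{lem:energy}
Let $P$ be admissible, $\rho$ a distribution, and $f\colon S\to[0,1]$.
Put $v_j(x)=\sqrt{(\rho P^j)(x)/\pi(x)}$ and $h_j=P^{k-j}f$.
Then
\[
\norm{\nabla v}\le\sqrt L,\qquad\norm{v^-\nabla h}\le1,\qquad\norm{\nabla(vh)}\le2\sqrt L.
\]
\end{lemma}
\begin{proof}
Both $W(v_j^-)^2$ and $W(v_j^+)^2$ are probability distributions on pairs, the latter because $\pi P=\pi$.
The Kullback--Leibler divergence of the first from the second is
\[
\sum_{x,y}(\rho P^j)(x)P(x,y)\ln\frac{v_j(x)^2}{v_{j+1}(y)^2}=\KL(\rho P^j\,\|\,\pi)-\KL(\rho P^{j+1}\,\|\,\pi).
\]
Use $\sum_e(\sqrt{a_e}-\sqrt{a'_e})^2\le\KL(a\,\|\,a')$ and sum over $j$.
This gives $\norm{\nabla v}^2\le\KL(\rho\,\|\,\pi)$, which is at most $L$ by~\eqref{eq:pimin}.

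Let $(S_j)_j$ be the chain with prior $\rho$ and matrix $P$.
Then $h_j(S_j)$ is a martingale with values in $[0,1]$.
The sum of its expected squared increments equals $\norm{v^-\nabla h}^2$ and is at most $1$.
The last bound follows from~\eqref{eq:leibniz} and $0\le h\le1$.
\end{proof}

Algorithm~\ref{alg} starts from $T$ and applies small random combinations of cycle moves.
A tail pair $e$ is \emph{live} while $Q(e)>q$.
The algorithm uses only cycles that have small leverage and carry little of the energy belonging to the prior.

\begin{algorithm}[tb]
\caption{Compute a top-$p$ completion}\label{alg}
\begin{algorithmic}[1]
\Require $T,\mu,p,K,\varepsilon,\eta$
\State $Q\gets T$
\While{the number $M$ of live pairs exceeds $N$}
\State find $m=\lceil M/(2\lambda)\rceil$ edge-disjoint live cycles of length $\le\lambda$
\State compute $W$, the leverages, and $v$ for $P=\bar Q$, $\rho=\mu$, $k=K$
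\State $\cC\gets$ those cycles with $\ell_C\le8n/m$ and $\norm{\nabla v}_C^2\le4L/m$\label{line:select}
\State give each $C\in\cC$ the amplitude $c_C=\min_{(x,y)\in C}\pi(x)Q(x,y)$
\State $\cZ\gets\{\xi\in\R^{\cC}:\omega D_\xi=0,\ \sum_{e\text{ live}}D_\xi(e)/Q(e)=0\}$
\State draw $u$ uniformly from an orthonormal basis of $\cZ$
\State $\xi\gets\pm\sqrt{\dim\cZ}\,u$ with a fair random sign
\State $Q\gets Q+\tau D_\xi$
\EndWhile
\State replace the tail entries in $(0,q]$ by nonnegative values, at most $2n$ of them nonzero, keeping the row sums and $\omega Q$ unchanged\label{line:clean}
\State \Return $Q$
\end{algorithmic}
\end{algorithm}

Given the past, the vector $\xi$ has mean zero, and $\E\,\xi\xi^\top$ is the orthogonal projection onto $\cZ$.
In particular, $\E\,\xi\xi^\top\preceq I$.

\begin{theorem}[Sparsity]\label{thm:sparse}
For every outcome of its random choices, Algorithm~\ref{alg} returns a top-$p$ completion $Q$ with tail size at most $N+2n$ and $\omega Q=\omega$.
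Throughout the loop, $\bar Q$ is admissible.
If $m_t$ is the value of $m$ in iteration $t$, then
\begin{equation}\label{eq:budget}
\sum_t\frac{\tau^2}{m_t}\le\frac{256\lambda^2L}{N},\qquad\sum_t\frac{\tau^2}{\sqrt{m_t}}\le\frac{310\lambda^{3/2}L}{\sqrt N}.
\end{equation}
\end{theorem}
\begin{proof}
Consider one iteration.
The cycles exist by Lemma~\ref{lem:cycles}, and $8n\le m\le n^2$.
By~\eqref{eq:leverage} and Lemma~\ref{lem:energy}, each test in line~\ref{line:select} rejects at most $m/4$ cycles.
Hence $\dim\cZ\ge m/2-(n+1)\ge m/4$.

The update multiplies each live entry by $1+z_e$, where $z_e=\tau D_\xi(e)/Q(e)$, and changes nothing else.
We have
\[
\abs{z_e}\le\tau n\le\tfrac12,\qquad\sum_ez_e=0,\qquad\sum_ez_e^2\ge\tau^2\sum_C\xi_C^2\ge\frac{\tau^2m}{4}.
\]
The last bound holds because each cycle has an edge with $\abs{D_C(e)}=Q(e)$.
Thus $Q$ remains a completion with $\pi Q=\pi T$ and $\omega Q=\omega$, and $\bar Q$ remains admissible.
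Also, $M$ never grows, and an entry that was once live stays above $q/2$ during the loop.

For $i\ge0$, let phase $i$ consist of the iterations with $2^iN<M\le2^{i+1}N$.
Consider $\sum_e\ln Q(e)$ over the pairs that are live when the phase begins.
This sum stays in $[-2^{i+1}NL,0]$.
Since $\ln(1+z)\le z-z^2/4$ for $\abs z\le\frac12$, each iteration lowers it by at least $\tau^2m/16\ge\tau^22^iN/(32\lambda)$.
So the phase has at most $64\lambda L/\tau^2$ iterations, each with $m\ge2^iN/(2\lambda)$.
The loop therefore ends, and summing over $i$ gives~\eqref{eq:budget}.

In line~\ref{line:clean}, the nonnegative replacements that keep the row sums and $\omega Q$ form a nonempty polytope given by $2n$ equations.
Any vertex of it has at most $2n$ nonzero coordinates.
\end{proof}

There are $O(\log n)$ phases, and each iteration consists of graph search and linear algebra.
So the preprocessing takes a number of real arithmetic operations that is polynomial in $n$, $K$, $1/\varepsilon$, and $\log(1/\eta)$.
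It remains to show that the predictions barely move.

\section{Bounding the Completion Error}\label{sec:error}
A prediction $\rho P^kf$ is a polynomial in $P$.
Under a small centered update, its first derivative causes a fluctuation and its second derivative causes a bias.
We first bound both for one update and then add up over the run of the algorithm.

\subsection{Error of a Single Update}\label{sec:single}
In this subsection, fix an admissible $P$, a horizon $k$, and $\rho,f,v,h$ as in Lemma~\ref{lem:energy}.
Let $\cC$ be a family of edge-disjoint cycles of length at most $\lambda$, with amplitudes $c_C\le\min_{e\in C}W_e$ and leverages $\ell_C\le\ell$.
Let $\xi\in\R^{\cC}$ be random, with finitely many values and $\E\,\xi\xi^\top\preceq I$.
Put
\[
F(z)=\rho(P+zD_\xi)^kf,\qquad\alpha=5\lambda L\sqrt\ell.
\]
For sequences $\varphi,\chi$, define
\[
b_C(\varphi,\chi)=\sum_{j<k}\sum_{e\in C}c_C\sigma_e\varphi_j^-(e)\chi_j^+(e),\qquad b=\sum_C\xi_Cb_C.
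\]
Equivalently,
\begin{equation}\label{eq:b}
b(\varphi,\chi)=\sum_{j<k}\sum_x\pi(x)\varphi_j(x)\,(D_\xi\chi_{j+1})(x).
\end{equation}

The derivatives of $F$ involve $b(v^2,\cdot)$, but Lemma~\ref{lem:energy} controls $v$ and not $v^2$.
The product rule in the next lemma moves one factor $v$ to the other argument.

\begin{lemma}[Cycle Forms]\label{lem:forms}
For all sequences $\varphi,\chi,\psi$, the following hold.
\begin{enumerate}
\item[(a)] $\abs{b_C(\varphi,\chi)}\le\lambda\norm{\nabla\varphi}_C\norm{\nabla\chi}_C$.
\item[(b)] We have the product rule
\[
b_C(\varphi\chi,\psi)=b_C(\varphi,\chi\psi)+b_C(\chi,\varphi\psi)+\sum_{j<k}\sum_{e\in C}c_C\sigma_e\,(\psi^+\nabla\varphi\nabla\chi)_j(e).
\]
\item[(c)] If $\varphi$ does not depend on $\xi$, there is a random variable $Z\ge0$ with $\E Z^2\le\lambda^2\ell\norm{\nabla\varphi}^2$ such that $\abs{b(\varphi,\chi)}\le Z\norm{\nabla\chi}$ for all $\chi$ simultaneously.
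The same is true with $b(\chi,\varphi)$ in place of $b(\varphi,\chi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $j$.
Each right vertex $y$ of $C$ has a positive edge $(x_y,y)$ and a negative edge $(x'_y,y)$.
The $j$-th term of $b_C(\varphi,\chi)$ is
\[
c_C\sum_y\big(\varphi_j(x_y)-\varphi_j(x'_y)\big)\chi_{j+1}(y).
\]
The differences in parentheses sum to zero, and their absolute values sum to at most $\sum_{e\in C}\abs{(\nabla\varphi)_j(e)}$.
We may therefore replace $\chi_{j+1}(y)$ by $\chi_{j+1}(y)-\chi_{j+1}(y_0)$ for a fixed right vertex $y_0$ of $C$.
Walking along the cycle bounds this difference by $\sum_{e\in C}\abs{(\nabla\chi)_j(e)}$.
Now apply the Cauchy--Schwarz inequality to both sums over $e$, use $c_C\le W_e$, and apply it again to the sum over $j$.

(b) Multiply the identity
$\varphi^-\chi^-=\varphi^-\chi^++\chi^-\varphi^++\nabla\varphi\nabla\chi-\varphi^+\chi^+$
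by $c_C\sigma_e\psi^+$ and sum.
The last term depends only on the right vertex, where the signs cancel.

(c) By (a) and~\eqref{eq:leverage}, $\abs{b_C(\varphi,\chi)}\le\lambda\sqrt\ell\,\norm{\nabla\varphi}_C\norm{\nabla\chi}$.
So $b_C(\varphi,\chi)$ is a linear functional of $\nabla\chi$, and it equals $\langle a_C,\nabla\chi\rangle$ for an array $a_C$ with $\norm{a_C}\le\lambda\sqrt\ell\,\norm{\nabla\varphi}_C$.
Take $Z=\norm{\sum_C\xi_Ca_C}$.
From $\E\,\xi\xi^\top\preceq I$, we get $\E Z^2\le\sum_C\norm{a_C}^2$, and the cycles are edge-disjoint.
Since (a) is symmetric, the proof also covers the other order of the arguments.
\end{proof}

\begin{theorem}[Fluctuation]\label{thm:first}
We have
\[
\E F'(0)^2\le25\lambda^2L\max_{C\in\cC}\norm{\nabla v}_C^2\le\alpha^2.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:b}, $F'(0)=\sum_{j<k}\rho P^jD_\xi h_{j+1}=\sum_C\xi_Cb_C(v^2,h)$.
Lemma~\ref{lem:forms}(b) with $\varphi=\chi=v$ and $\psi=h$, followed by (a), gives
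\[
\abs{b_C(v^2,h)}\le\norm{\nabla v}_C\big(2\lambda\norm{\nabla(vh)}_C+\norm{\nabla v}_C\big).
\]
By Lemma~\ref{lem:energy}, the terms in parentheses form a vector, indexed by $C$, of Euclidean length at most $4\lambda\sqrt L+\sqrt L\le5\lambda\sqrt L$.
As $\E F'(0)^2\le\sum_Cb_C(v^2,h)^2$, the first inequality follows.
The second follows from $\norm{\nabla v}_C^2\le\ell L$, see~\eqref{eq:leverage}.
\end{proof}

The bound $\alpha^2$ holds for every starting distribution and every horizon.
We use this freedom to control the second derivative.

\begin{theorem}[Bias]\label{thm:second}
If $\alpha\le1$, then $\E\abs{F''(0)}\le13\alpha L$.
\end{theorem}
\begin{proof}
Let $d_j$ be the derivative of $(P+zD_\xi)^{k-j}f$ at $z=0$.
The random sequence $d$ satisfies
\begin{equation}\label{eq:d}
d_k=0,\qquad d_j=Pd_{j+1}+D_\xi h_{j+1},
\end{equation}
and $F''(0)=2\sum_{j<k}\rho P^jD_\xi d_{j+1}=2b(v^2,d)$.
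Theorem~\ref{thm:first} for the point mass at $x$ and the horizon $k-j$ gives $\E d_j(x)^2\le\alpha^2$ for all $j$ and $x$.

Put $\zeta_e=\xi_Cc_C\sigma_e/W_e$ for $e\in C\in\cC$, and $\zeta_e=0$ elsewhere.
Then $\E\zeta_e^2\le1$.
Since $v$ and $h$ are not random, Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:moments}
\E\norm{\zeta\nabla v}^2\le L,\qquad\E\norm{d^+\nabla v}^2\le\alpha^2L,\qquad\E\norm{d^-v^-\nabla h}^2\le\alpha^2.
\end{equation}
Let $Z_1$ and $Z_2$ be the variables from Lemma~\ref{lem:forms}(c) for $b(v,\cdot)$ and $b(\cdot,vh)$.
Then
\begin{equation}\label{eq:Z}
\E Z_1^2\le\lambda^2\ell L=\frac{\alpha^2}{25L}\le1,\qquad\E Z_2^2\le4\lambda^2\ell L\le1.
\end{equation}

\emph{The energy of $vd$.}
Let $G=\norm{\nabla(vd)}$ and $g=(\E G^2)^{1/2}<\infty$.
We claim that $g\le13\sqrt L$.
Sum the identity $(\nabla d)^2=\nabla(d^2)-2d^-\nabla d$ against the weights $W(v^-)^2$.
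The first term telescopes, and the second is given by~\eqref{eq:d} and~\eqref{eq:b}:
\[
\norm{v^-\nabla d}^2=-\sum_x\rho(x)d_0(x)^2+2b(v^2d,h).
\]
Together with~\eqref{eq:leibniz}, this gives
\begin{equation}\label{eq:G}
G^2\le4\abs{b(v^2d,h)}+2\norm{d^+\nabla v}^2.
\end{equation}
The product rule with $\varphi=v$, $\chi=vd$, and $\psi=h$ reads
\[
b(v^2d,h)=b(v,vdh)+b(vd,vh)+\langle\zeta\nabla v,\,h^+\nabla(vd)\rangle.
\]
By~\eqref{eq:leibniz}, $\norm{\nabla(vdh)}\le G+\norm{d^-v^-\nabla h}$.
Therefore,
\[
\abs{b(v^2d,h)}\le Z_1\big(G+\norm{d^-v^-\nabla h}\big)+Z_2G+\norm{\zeta\nabla v}\,G.
\]
Insert this into~\eqref{eq:G} and take expectations.
The Cauchy--Schwarz inequality, \eqref{eq:moments}, and~\eqref{eq:Z} give
\[
g^2\le4\big((g+1)+g+\sqrt L\,g\big)+2L\le12\sqrt L\,g+6L,
\]
which proves the claim.

\emph{The second derivative.}
The product rule with $\varphi=\chi=v$ and $\psi=d$ gives
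\[
F''(0)=4b(v,vd)+2\langle\zeta\nabla v,\,d^+\nabla v\rangle.
\]
Using $\abs{b(v,vd)}\le Z_1G$, we obtain
\[
\E\abs{F''(0)}\le4\cdot\frac{\alpha}{5\sqrt L}\cdot13\sqrt L+2\alpha L\le13\alpha L.\qedhere
\]
\end{proof}

\subsection{Overall Completion Error}
For the prior $\mu$, the second test in line~\ref{line:select} makes the variance bound of Theorem~\ref{thm:first} smaller by a factor of order $n$.
This pays for a union bound over all $2^n$ events, and hence for the total variation distance.

\begin{theorem}[Error Bound for Top-$p$ Completions]\label{thm:main}
Let $T$ be any transition matrix on $n\ge2$ states, $\mu$ any prior, $p\in[0,1]$, $K\ge1$, and $\varepsilon,\eta\in(0,\frac12]$.
Algorithm~\ref{alg} returns a top-$p$ completion $Q$ of tail size
\[
O\Big(\frac{n}{\varepsilon^2}\,\log^5n\,\log^6\frac{nK}{\varepsilon\eta}\Big)
\]
with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, we have $\delta(\mu T^k,\mu Q^k)\le\varepsilon$ for all $k\le K$.
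\item[(b)] For each fixed $f\colon S\to[0,1]$, with probability at least $1-\eta$, we have $\abs{\rho T^kf-\rho Q^kf}\le\varepsilon$ for all distributions $\rho$ and all $k\le K$.
\end{enumerate}
If $\delta(\rho T^K,\omega)\le\varepsilon/8$ for all $\rho$, then (a) and (b) hold for all $k\ge0$ simultaneously.
In particular, if $\gamma>0$, there is a top-$p$ completion of tail size $O\big(n\varepsilon^{-2}\log^5n\,\log^6(n/(\gamma\varepsilon))\big)$ with
\[
\sup_{k\ge0}\ \delta(\mu T^k,\mu Q^k)\le\min\Big\{\varepsilon,\frac{1-p}{\gamma}\Big\}.
\]
\end{theorem}
\begin{proof}
The tail size follows from Theorem~\ref{thm:sparse}.
Let $Q_t$ be the matrix after $t$ iterations, and let $Q_*$ be the matrix at the end of the loop.
Fix $\rho$, $f\colon S\to[0,1]$, and $1\le k\le K$.
Put $\kappa=n$ if $\rho=\mu$, and $\kappa=1$ otherwise.
We first show that
\begin{equation}\label{eq:tail}
\Pr\big[\abs{\rho\bar Q_*^kf-\rho\bar T^kf}>\varepsilon/4\big]\le2e^{-3\kappa L}.
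\end{equation}

\emph{One iteration.}
Let $X_t=\rho\bar Q_t^kf-\rho\bar Q_{t-1}^kf$, and let $\E_t$ denote the expectation given the first $t-1$ iterations.
We apply Section~\ref{sec:single} with $P=\bar Q_{t-1}$, $\ell=8n/m_t$, and the amplitudes $(1-\theta)c_C$, which are at most $W_e$ on $C$.
Then $X_t=F(\tau)-F(0)$, $\E_tF'(0)=0$, and
\[
\alpha^2=\frac{200\lambda^2L^2n}{m_t}\le\frac{400\lambda^3L^2n}{N}\le1.
\]
For $\rho=\mu$, line~\ref{line:select} gives $\norm{\nabla v}_C^2\le4L/m_t$ for the horizon $K$, and thus also for $k$.
So in both cases, Theorem~\ref{thm:first} gives $\E_tF'(0)^2\le\alpha^2/\kappa$.

The absolute row sums of $\Delta=\bar Q_t-\bar Q_{t-1}$ are at most $\tau n$.
Put $\beta=Kn\tau\le1$.
In the expansion of $\rho(P+\Delta)^kf$, the terms with $i$ factors $\Delta$ contribute at most $\beta^i/i!$ in absolute value.
Hence
\begin{gather*}
\abs{X_t}\le2\beta,\qquad\abs{X_t-\tau F'(0)}\le\beta^2,\\
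\abs{X_t-\tau F'(0)-\tfrac12\tau^2F''(0)}\le\beta^3.
\end{gather*}
Our choice of $\tau$ ensures $\beta^4\le\beta^3\le\tau^2/n^2\le\tau^2/m_t$.
With Theorem~\ref{thm:second}, we get
\[
\abs{\E_tX_t}\le100\,\tau^2\lambda L^2\sqrt{\frac{n}{m_t}},\qquad\E_tX_t^2\le402\,\frac{\tau^2\lambda^2L^2n}{\kappa m_t}.
\]

\emph{All iterations.}
By~\eqref{eq:budget} and the choice of $N$, every run satisfies
\begin{align*}
\sum_t\abs{\E_tX_t}&\le31000\,\lambda^{5/2}L^3\sqrt{n/N}\le\frac\varepsilon8,\\
\sum_t\E_tX_t^2&\le402\cdot256\,\frac{\lambda^4L^3n}{\kappa N}\le\frac{\varepsilon^2}{768\kappa L}.
\end{align*}
Let $Y_t=X_t-\E_tX_t$ and $s=48\kappa L/\varepsilon$.
Then $\abs{sY_t}\le4s\beta\le1$.
Since $e^z\le1+z+z^2$ for $\abs z\le1$, we have $\E_te^{\pm sY_t}\le\exp(s^2\E_tX_t^2)$.
So the partial products of $\exp(\pm sY_t-s^2\E_tX_t^2)$ form supermartingales.
The number of iterations is bounded, and Markov's inequality gives
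\[
\Pr\Big[\Big\lvert\sum_tY_t\Big\rvert>\frac\varepsilon8\Big]\le2\exp\Big(-\frac{s\varepsilon}{8}+\frac{s^2\varepsilon^2}{768\kappa L}\Big)=2e^{-3\kappa L}.
\]
This proves~\eqref{eq:tail}.

\emph{Up to the horizon.}
Passing from $T$ to $\bar T$, from $\bar Q_*$ to $Q_*$, and from $Q_*$ to $Q$ changes every row by at most $\theta$ in total variation each time.
For the last of these, note that line~\ref{line:clean} redistributes a mass of at most $nq=\theta$ per row.
By Lemma~\ref{lem:rows}, the three changes cost at most $3K\theta=3\varepsilon/8$.
Outside the event in~\eqref{eq:tail}, we therefore have
\begin{equation}\label{eq:five}
\abs{\rho T^kf-\rho Q^kf}\le5\varepsilon/8.
\end{equation}
For (a), take $\rho=\mu$, all indicator functions $f$, and all $k\le K$.
The failure probability is at most $2^nK\cdot2e^{-3nL}\le\eta$.
For (b), take all point masses $\rho$ and all $k\le K$.
The failure probability is at most $nK\cdot2e^{-3L}\le\eta$, and every other $\rho$ is a mixture of point masses.

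\emph{Beyond the horizon.}
Assume that $\delta(\rho T^K,\omega)\le\varepsilon/8$ for all $\rho$, and let $k>K$.
Then also $\delta(\rho T^k,\omega)\le\varepsilon/8$.
For (a), $\omega Q=\omega$ and~\eqref{eq:five} give
\[
\delta(\mu Q^k,\omega)\le\delta(\mu Q^K,\omega)\le6\varepsilon/8.
\]
For (b), every entry of $Q^Kf$ is within $6\varepsilon/8$ of $\omega f$, and $\rho Q^kf$ is an average of these entries.
In both cases, the error is at most $7\varepsilon/8$.

If $\gamma>0$, the assumption holds for $K=\lceil\gamma^{-1}\ln(8/\varepsilon)\rceil$ by contraction.
Take $\eta=\frac12$ and an outcome for which (a) holds.
The bound $(1-p)/\gamma$ holds for every completion.
\end{proof}

In (b), $f(x)$ can be the probability of a given observation in state $x$.
The distribution $\rho$ may be chosen after $Q$ is known, so it can be a posterior from which an agent wants to predict.

\section{Evaluation of the Bounds}\label{sec:evaluation}
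We evaluate the bounds analytically on four HMMs.
The first two show that plain truncation cannot achieve Theorem~\ref{thm:main}.
The other two give lower bounds on the number of transitions.

\subsection{Comparison with HMM$_{off}$ and HMM$_{on}$}

\paragraph{Drought HMM}
Let $\frac12<p<1$ and $1-p\le\gamma\le1$.
Take two states $x,y$ with $T(x,y)=1-p$ and $T(y,x)=\gamma-(1-p)$, and start in $x$.
The minimal mixing rate is $\gamma$.
Both HMM$_{off}$ and HMM$_{on}$ stay in $x$ forever, so their error is
\[
(\mu T^k)(y)=\frac{1-p}{\gamma}\big(1-(1-\gamma)^k\big).
\]
Thus Theorem~\ref{thm:old} is sharp, and an improvement has to change the approximation.

\paragraph{Lazy HMM}
Raising $p$ is not enough either.
Let $T=(1-\gamma)I+\gamma U$ with $0<\gamma<1$, start in a known state, and break ties by a fixed order of the states.
For any $p>0$, HMM$_{off}$ keeps the diagonal and some number $r$ of further entries in each row.
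Its chain never leaves the set formed by the initial state and the first $r+1$ states, while $\mu T^k$ tends to the uniform distribution.
An error of at most $\varepsilon$ at all times thus needs $r\ge(1-\varepsilon)n-2$, that is, about $(1-\varepsilon)n^2$ transitions.
For $p=1-\gamma$, there are only $n$ head pairs, and Theorem~\ref{thm:main} reaches the same error with $n\varepsilon^{-2}$ transitions up to logarithmic factors.

\subsection{Lower Bounds on the Sparsity}

\paragraph{Uniform HMM}
For $T=U$, a row with $r$ entries has distance at least $1-r/n$ from the true row.
So no sparse matrix satisfies Theorem~\ref{thm:main}(a) for all priors at once, and the completion has to depend on $\mu$.
The same model shows that (b) requires the factor $n/\varepsilon^2$ whenever $\varepsilon\ge n^{-1/2}$.
With $p=0$, the tail size counts all transitions, so Theorem~\ref{thm:main} is optimal up to its logarithmic factors.

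\begin{theorem}[Lower Bound for Queries]
Let $Q$ be a random stochastic matrix with at most $B$ positive entries.
Suppose that for each $A\subseteq S$, with probability at least $\frac78$, all states $x$ satisfy $\big\lvert Q(x,A)-\abs A/n\big\rvert\le\varepsilon$.
Then $B\ge n/(16\varepsilon^2+1/n)$.
\end{theorem}
\begin{proof}
Suppose that $B$ is smaller.
Fix $Q$ and a row $x$ with at most $B/n$ positive entries, and draw $A$ uniformly.
Then $X=Q(x,A)-\abs A/n=\frac12\sum_y\pm(Q(x,y)-1/n)$ with independent fair signs.
Hence
\[
\E X^2=\frac14\Big(\sum_yQ(x,y)^2-\frac1n\Big)\ge\frac14\Big(\frac nB-\frac1n\Big)>4\varepsilon^2
\]
and $\E X^4\le3(\E X^2)^2$.
The Paley--Zygmund inequality gives $\Pr[X^2\ge\E X^2/4]\ge3/16$.
Averaging over $Q$, some fixed $A$ fails with probability at least $3/16>1/8$, a contradiction.
\end{proof}

\paragraph{Clock HMM}
Even for one prior, the number of transitions per state has to grow as $\varepsilon$ shrinks.

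\begin{theorem}[Lower Bound for One Prior]
For $1/n\le\varepsilon\le1/16$, there are $T$ and $\mu$ on $n$ states such that every completion $Q$ with $\delta(\mu T^k,\mu Q^k)\le\varepsilon$ for all $k\le n$ has at least $n/(64\varepsilon)$ positive entries.
\end{theorem}
\begin{proof}
Let $r=\lfloor1/(8\varepsilon)\rfloor$.
Take states $x_1,\dots,x_{r+1}$ and a set $A$ of $n-r-1\ge n/2$ further states, and start in $x_1$.
For $i\le r$, state $x_i$ moves to a uniform state of $A$ with probability $4\varepsilon$, and to $x_{i+1}$ otherwise.
All other states move to $x_{r+1}$.
At time $i\in\{1,\dots,r\}$, a mass of $4\varepsilon(1-4\varepsilon)^{i-1}\ge2\varepsilon$ is spread uniformly over $A$.
Under $Q$, a state of $A$ has positive probability at time $i$ only if it is a successor of $x_i$.
So each of these $r\ge1/(16\varepsilon)$ rows keeps at least $\abs A/2\ge n/4$ entries.
\end{proof}

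\section{Conclusion}
The bound $(1-p)/\gamma$ is sharp for top-$p$ truncation, but sparse prediction does not have to pay the factor $1/\gamma$.
After adding $n/\varepsilon^2$ reweighted transitions, up to logarithmic factors, the error stays below $\varepsilon$ at all times, and the mixing rate appears only inside a logarithm.
This size is nearly optimal for the two guarantees of Theorem~\ref{thm:main} together.
For the total variation guarantee alone, we leave a gap between $n/\varepsilon$ and $n/\varepsilon^2$.
We also do not know whether the logarithm of $1/\gamma$ can be removed.
Finally, our constants and our preprocessing time are far from practical, and a faster construction is a natural next step.

\end{document}
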